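\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\Logic}{\textbf{CMATEL(CD+LT)}}
\newcommand{\X}{\mathord{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\Dk}[1]{\mathbf{D}_{#1}}
\newcommand{\Ck}[1]{\mathbf{C}_{#1}}
\newcommand{\RD}[1]{\mathrel{\mathcal{R}^D_{#1}}}
\newcommand{\RC}[1]{\mathrel{\mathcal{R}^C_{#1}}}
\newcommand{\vp}{\varphi}
\newcommand{\D}{\Delta}
\newcommand{\G}{\Gamma}
\newcommand{\HF}{\mathcal{H}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\cuts}{\mathsf{cut}}
\newcommand{\sts}{\mathsf{states}}
\newcommand{\Rule}[1]{\textbf{(#1)}}

\title{Tableaux for full coalitional multiagent temporal-epistemic
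logic of linear time:\\ a proof without unravelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \Logic\ adds common and distributed knowledge for all
coalitions to linear-time temporal logic. We give a short proof of the
theorem of Goranko and Shatkov that satisfiability in this logic is
decided by an incremental tableau procedure in exponential time, and is
the same over synchronous and over arbitrary systems. We use their
procedure, with minor simplifications and two necessary corrections to
the rule that creates states. A model is read off an open tableau in one
step, by splitting the truth value of each distributed-knowledge formula
into parity shares. With the lower bound of Halpern and Vardi, this
gives EXPTIME-completeness for two or more agents.
\end{abstract}

\section{Introduction}

Temporal-epistemic logics describe how the knowledge of a group of
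agents changes as a system runs. Halpern and Vardi~\cite{HV89}
classified these logics and proved lower bounds for their satisfiability
problems. Goranko and Shatkov~\cite{GS09} studied the linear-time logic
\Logic, which has common and distributed knowledge for every coalition
and makes no assumptions about learning or forgetting. Their main result
is that an incremental tableau procedure decides satisfiability in
exponential time, with the same answer over synchronous and over
arbitrary systems.

The hard part is to obtain a model from an open tableau, because the
relation of a coalition must be exactly the intersection of the
relations of its members. In~\cite{GS09} this takes three
constructions. Fragments of the tableau are stitched into a Hintikka
structure, one temporal level at a time, with epistemic and temporal
eventualities served alternately. That structure is turned into a
pseudo-model, which need not satisfy the intersection condition. The
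pseudo-model is then unravelled into a forest, again level by level,
following~\cite{FHV92}. The later treatment of the purely epistemic
fragment in~\cite{AGS12} also goes through pseudo-models and
unravelling. For logics without time, W\'ang and
{\AA}gotnes~\cite{WA20} shorten this route by building a tree of
canonical paths directly. The copying method, which goes back to work on
Boolean modal logic~\cite{GP90}, avoids trees: it first builds a
pseudo-model and then replaces each world by copies indexed by
functions. It is applied to distributed knowledge in~\cite{BD24,BDL26}.

In this paper we replace the three constructions by one definition.
Each member of a coalition $B$ holds one bit for the formula
$\Dk{B}\vp$, and the parity of these bits records whether the formula
belongs to the current tableau state. An agent sees only the time and
its own bits. A coalition that includes $B$ can then recover the parity,
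and any other coalition learns nothing about it. The intersection
condition holds by definition, and the argument that replaces
unravelling is a few lines long (Lemma~\ref{lem:sharing}). As runs we
take \emph{all} paths that fulfil their temporal eventualities, started
after \emph{all} possible delays. Every epistemic witness is then
present at every time, so synchrony and epistemic eventualities need no
construction.

The parity device is the familiar additive secret sharing. Using such
sums to enforce intersection is an idea of the copying method, which is
the closest precedent for our argument; additive shares also appear in a
representation theorem for simplicial models~\cite{Wang26}. Our
contribution is to share the formulae of a tableau state directly, with
no pseudo-model to copy, and to combine this with delayed runs. The
elimination method and the treatment of ``until'' are
standard~\cite{Pratt80,Wolper85}. The only result used without proof is
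the lower bound of~\cite{HV89}, which is also quoted in~\cite{GS09}.

Read literally, the procedure printed in~\cite{GS09} rejects a
satisfiable formula and accepts an unsatisfiable one
(Examples~\ref{ex:one} and~\ref{ex:two}). We therefore make two
corrections to its rule for creating states. Both have counterparts
in~\cite{AGS12}, and neither restricts the logic or weakens the
complexity bound.

\section{The logic CMATEL(CD+LT)}

\subsection{Syntax}

Fix a set $\AP$ of atoms and a finite non-empty set $\Sigma$ of agents.
A \emph{coalition} is a non-empty subset of $\Sigma$; the letters $A$
and $B$ always denote coalitions. Formulae are given by
\[
\vp ::= p \mid \neg\vp \mid (\vp\wedge\vp) \mid \X\vp \mid (\vp\U\vp)
\mid \Dk{A}\vp \mid \Ck{A}\vp \qquad (p\in\AP).
\]
In subscripts we write $a$ for $\{a\}$. The length $|\theta|$ of a
formula is measured with its coalitions written out as lists. The
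formulae $\vp\U\psi$ and $\neg\Ck{A}\vp$ are called
\emph{eventualities}.

\subsection{Semantics}

\begin{definition}
A \emph{temporal-epistemic model} (TEM) consists of
\begin{enumerate}
\item a set $S$ of \emph{global states} and a non-empty set $R$ of
  \emph{runs} $r\colon\mathbb{N}\to S$, the pairs
  $(r,n)\in R\times\mathbb{N}$ being called \emph{points};
\item an equivalence relation $\RD{a}$ on points for each $a\in\Sigma$;
\item a set $L(x)\subseteq\AP$ for each point $x$.
\end{enumerate}
We put ${\RD{A}}=\bigcap_{a\in A}{\RD{a}}$ and let $\RC{A}$ be the
transitive closure of $\bigcup_{a\in A}{\RD{a}}$. Both are equivalence
relations. The model is \emph{synchronous} if $(r,n)\RD{a}(r',n')$
always implies $n=n'$.
\end{definition}

\begin{definition}
Truth at a point $x=(r,n)$ is defined by the Boolean clauses and
\[
\begin{array}{lcl}
x\Vdash p &\text{iff}& p\in L(x);\\
x\Vdash\X\vp &\text{iff}& (r,n+1)\Vdash\vp;\\
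x\Vdash\vp\U\psi &\text{iff}& \text{for some } j\ge n,\ (r,j)\Vdash\psi
  \text{ and } (r,i)\Vdash\vp \text{ whenever } n\le i<j;\\
x\Vdash\Dk{A}\vp &\text{iff}& y\Vdash\vp \text{ whenever } x\RD{A}y;\\
x\Vdash\Ck{A}\vp &\text{iff}& y\Vdash\vp \text{ whenever } x\RC{A}y.
\end{array}
\]
A set of formulae is true at $x$ if all its members are. A formula or
set is \emph{satisfiable} in a TEM if it is true at one of its points.
\end{definition}

\section{Hintikka families}
\label{sec:hintikka}

We first show how to build a model from a finite family of sets of
formulae. The following table assigns to certain formulae one or two
\emph{alternatives}.
\[
\begin{array}{l|l|l}
\text{formula} & \text{first alternative} & \text{second alternative}\\
\hline
\neg\neg\vp & \{\vp\} & \\
\vp\wedge\psi & \{\vp,\psi\} & \\
\neg(\vp\wedge\psi) & \{\neg\vp\} & \{\neg\psi\}\\
\neg\X\vp & \{\X\neg\vp\} & \\
\vp\U\psi & \{\psi\} & \{\vp,\X(\vp\U\psi)\}\\
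\neg(\vp\U\psi) & \{\neg\psi,\neg\vp\} & \{\neg\psi,\X\neg(\vp\U\psi)\}\\
\Dk{A}\vp & \{\vp\} & \\
\Ck{A}\vp & \{\Dk{a}(\vp\wedge\Ck{A}\vp)\mid a\in A\} & \\
\neg\Ck{A}\vp & \{\neg\Dk{a}(\vp\wedge\Ck{A}\vp)\mid a\in A\} &
\end{array}
\]
If a formula in the table is true at a point, then so is one of its
alternatives. In the last row this follows from reflexivity of $\RD{a}$.

\begin{definition}
A set of formulae is \emph{fully expanded} if it contains no pair
$\vp,\neg\vp$ and includes an alternative of each of its members that
has one.
\end{definition}

Put $\nxt(\D)=\{\vp\mid\X\vp\in\D\}$. For fully expanded sets
$\D,\D'$, write
\begin{itemize}
\item $\D\rhd\D'$ if $\nxt(\D)\subseteq\D'$;
\item $\D\sim_A\D'$ if $\D$ and $\D'$ contain the same formulae
  $\Dk{B}\vp$ with $B\subseteq A$.
\end{itemize}
By the table,
\begin{equation}\label{eq:persist}
\text{if } \D\rhd\D',\ \vp\U\psi\in\D \text{ and } \psi\notin\D,
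\text{ then } \vp\in\D \text{ and } \vp\U\psi\in\D'.
\end{equation}

\begin{definition}
A \emph{Hintikka family} is a finite set $\HF$ of finite fully expanded
sets such that the following hold for every $\D\in\HF$. Paths may have
length zero.
\begin{description}
\item[H1] $\D\rhd\D'$ for some $\D'\in\HF$.
\item[H2] If $\neg\Dk{A}\vp\in\D$, then $\D\sim_A\D'$ for some
  $\D'\in\HF$ containing $\neg\vp$.
\item[H3] If $\vp\U\psi\in\D$, then a $\rhd$-path in $\HF$ leads from
  $\D$ to a set containing $\psi$.
\item[H4] If $\neg\Ck{A}\vp\in\D$, then a path in $\HF$ along the
  relations $\sim_a$, $a\in A$, leads from $\D$ to a set containing
  $\neg\vp$.
\end{description}
\end{definition}

Fix a Hintikka family $\HF$. An infinite path
$\D_0\rhd\D_1\rhd\cdots$ in $\HF$ is \emph{fulfilling} if
$\vp\U\psi\in\D_i$ always implies $\psi\in\D_j$ for some $j\ge i$.

\begin{lemma}\label{lem:paths}
Every $\D\in\HF$ starts a fulfilling path.
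\end{lemma}

\begin{proof}
Starting from $\D$, extend the path in infinitely many rounds. In each
round, append one step by H1. Then go through the finitely many
formulae $\vp\U\psi$ in $\bigcup\HF$, and whenever the formula belongs
to the current last set, append the path given by H3. Suppose
$\vp\U\psi\in\D_i$ but $\psi\notin\D_j$ for all $j\ge i$.
By~\eqref{eq:persist}, all these $\D_j$ contain $\vp\U\psi$. So a later
round reaches a set containing $\psi$, a contradiction.
\end{proof}

\begin{definition}
A \emph{sharing} of $\D\in\HF$ is a tuple $s=(s_a)_{a\in\Sigma}$, where
$s_a$ is a set of formulae $\Dk{B}\vp\in\bigcup\HF$ with $a\in B$, such
that for all $B$ and $\vp$,
\[
\Dk{B}\vp\in\D \quad\text{iff}\quad
\Dk{B}\vp\in s_a \text{ for an odd number of agents } a\in B.
\]
\end{definition}

Every $\D\in\HF$ has a sharing: give each $\Dk{B}\vp\in\D$ to exactly
one member of $B$.

\begin{lemma}\label{lem:sharing}
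Let $\D,\D'\in\HF$ and let $s$ be a sharing of $\D$. Then
$\D\sim_A\D'$ iff $\D'$ has a sharing $s'$ with $s'_a=s_a$ for all
$a\in A$.
\end{lemma}

\begin{proof}
If $s'$ exists and $B\subseteq A$, then the same agents hold
$\Dk{B}\vp$ in $s$ and in $s'$; hence $\D\sim_A\D'$. Conversely, let
$\D\sim_A\D'$. For each $\Dk{B}\vp$ that lies in exactly one of $\D$
and $\D'$, we have $B\not\subseteq A$. Choose one $b\in B\setminus A$
and toggle the membership of $\Dk{B}\vp$ in $s_b$. The result is the
required $s'$.
\end{proof}

\begin{theorem}\label{thm:model}
Every member of a Hintikka family is satisfiable in a synchronous TEM.
\end{theorem}

\begin{proof}
The global states are the pairs $(\D,s)$, where $\D\in\HF$ and $s$ is a
sharing of $\D$, together with an idle state $*$. The \emph{view} of
agent $a$ is $s_a$ at $(\D,s)$, and is $*$ at $*$. The runs are all
sequences of global states
\[
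\underbrace{*,\dots,*}_{k\ge0},\ (\D_0,s^0),\ (\D_1,s^1),\ \dots
\]
in which $\D_0,\D_1,\dots$ is a fulfilling path. Put
$(r,n)\RD{a}(r',n')$ iff $n=n'$ and $a$ has the same view at $r(n)$ and
at $r'(n')$. If $r(n)=(\D,s)$, call the point $x=(r,n)$ \emph{active},
with \emph{label} $H(x)=\D$, and put $L(x)=\D\cap\AP$. At other points
put $L(x)=\emptyset$. This is a synchronous TEM.

By Lemma~\ref{lem:paths} and the free choice of $k$, every pair
$(\D,s)$ occurs at every time on some run. The temporal successor and
the epistemic neighbours of an active point are active. So
Lemma~\ref{lem:sharing} gives, for every active $x$,
\begin{equation}\label{eq:key}
\{H(y)\mid x\RD{A}y\}=\{\D'\in\HF\mid H(x)\sim_A\D'\}.
\end{equation}

Since every member of $\HF$ is a label, it remains to show, for all
active $x=(r,n)$, that
\[
\chi\in H(x) \text{ implies } x\Vdash\chi,
\qquad
\neg\chi\in H(x) \text{ implies } x\nVdash\chi.
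\]
We use induction on $\chi$. Atoms and Boolean connectives are covered by
the definition of $L$ and full expansion. The case $\X\vp$ follows from
the table and $H(r,n)\rhd H(r,n+1)$. In each remaining case, the claim
follows by applying the induction hypothesis to the labels found below.
\begin{itemize}
\item Let $\vp\U\psi\in H(x)$. By fulfilment there is a least $j\ge n$
  with $\psi\in H(r,j)$. By~\eqref{eq:persist}, $\vp\in H(r,i)$ for
  $n\le i<j$.
\item Let $\neg(\vp\U\psi)\in H(x)$. By the table, the labels
  $H(r,n),H(r,n+1),\dots$ contain $\neg\psi$ either forever, or up to
  and including a label that contains $\neg\vp$.
\item Let $\Dk{A}\vp\in H(x)$ and $x\RD{A}y$. By~\eqref{eq:key},
  $\Dk{A}\vp\in H(y)$, so $\vp\in H(y)$.
\item Let $\neg\Dk{A}\vp\in H(x)$. By H2 and~\eqref{eq:key},
  $\neg\vp\in H(y)$ for some $y$ with $x\RD{A}y$.
\item Let $\Ck{A}\vp\in H(x)$. If $a\in A$ and $x\RD{a}y$, then
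  $\Dk{a}(\vp\wedge\Ck{A}\vp)$ is in $H(x)$, hence in $H(y)$
  by~\eqref{eq:key}; so $\vp,\Ck{A}\vp\in H(y)$. Iterating,
  $\vp\in H(y)$ whenever $x\RC{A}y$.
\item Let $\neg\Ck{A}\vp\in H(x)$. By~\eqref{eq:key}, the path given by
  H4 lifts step by step to a path of points from $x$. Its end $y$
  satisfies $x\RC{A}y$ and $\neg\vp\in H(y)$.\qedhere
\end{itemize}
\end{proof}

\section{Tableaux for CMATEL(CD+LT)}
\label{sec:tableaux}

\subsection{Overview of the procedure}

The procedure searches for a Hintikka family with a member containing
the input formula $\theta$. It has the three phases of~\cite{GS09}. The
first grows a graph from $\{\theta\}$, with two kinds of nodes:
\emph{prestates}, which are sets of formulae awaiting expansion, and
\emph{states}, which are fully expanded sets. The second phase discards
the prestates, and the third deletes states that lack a witness.

The two corrections concern expansion. We do not insist that expansions
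be minimal, and we make a state decide the formulae
$\Dk{a}(\vp\wedge\Ck{A}\vp)$ along with its $\mathbf{D}$-subformulae.
The other changes are simplifications. We omit time stamps, the formula
$\X\top$, and the closure of $\Dk{A}\vp$ under larger coalitions; and
our table unfolds $\neg\Ck{A}\vp$ for all $a\in A$ at once and
$\neg(\vp\U\psi)$ in a single step.

\subsection{Pretableau construction phase}

For a set $\G$ of formulae, let $\cuts(\G)$ consist of all subformulae
$\Dk{A}\vp$ of members of $\G$, together with all formulae
$\Dk{a}(\vp\wedge\Ck{A}\vp)$ such that $a\in A$ and $\Ck{A}\vp$ is a
subformula of a member of $\G$. An \emph{expansion} of $\G$ is obtained
as follows.
\begin{enumerate}
\item For each $\delta\in\cuts(\G)$, add either $\delta$ or
  $\neg\delta$.
\item Process exactly once each formula of the growing set that has
  alternatives, by adding one of them. Either may be chosen, even if
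  the other is already included.
\end{enumerate}
Let $\sts(\G)$ be the set of expansions of $\G$ that contain no pair
$\vp,\neg\vp$. These are fully expanded.

Starting from the prestate $\{\theta\}$, apply the following rules once
to each node of the appropriate kind. A node that already exists is
reused.
\begin{description}
\item[\Rule{SR}] For a prestate $\G$, add each $\D\in\sts(\G)$ as a
  state.
\item[\Rule{DR}] For a state $\D$ and each $\neg\Dk{A}\vp\in\D$, add the
  prestate consisting of $\neg\vp$ and all members of $\D$ of the form
  $\Dk{B}\psi$ or $\neg\Dk{B}\psi$ with $B\subseteq A$. Draw an arrow
  marked $\neg\Dk{A}\vp$ from $\D$ to it.
\item[\Rule{Next}] For a state $\D$, add the possibly empty prestate
  $\nxt(\D)$. Draw an unmarked arrow from $\D$ to it.
\end{description}

Let $\Phi$ be the set of subformulae of members of
$\{\theta\}\cup\cuts(\{\theta\})$. By inspection of the table and the
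rules, every formula produced lies in
\begin{equation}\label{eq:closure}
\{\chi,\ \neg\chi,\ \X\chi,\ \X\neg\chi \mid \chi\in\Phi\}.
\end{equation}
This set has $O(|\theta|)$ elements. In particular, the phase
terminates.

\subsection{Prestate elimination phase}

\begin{description}
\item[\Rule{PR}] Replace each arrow from a state $\D$ to a prestate $\G$
  by arrows from $\D$ to all members of $\sts(\G)$, keeping the mark if
  there is one. Delete the prestates.
\end{description}
The result is the \emph{initial tableau} $\mathcal{T}^\theta_0$.

\subsection{State elimination phase}

An eventuality $\vp\U\psi$ is \emph{realized} at $\D$ in the current
graph if a path of unmarked arrows leads from $\D$ to a state containing
$\psi$, with $\vp$ in all earlier states of the path. An eventuality
$\neg\Ck{A}\vp$ is \emph{realized} at $\D$ if a path of arrows with
marks of the form $\neg\Dk{B}\psi$, $B\subseteq A$, leads from $\D$ to a
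state containing $\neg\vp$. Apply the following rules, in any order,
until none applies.
\begin{description}
\item[\Rule{E1T}] Delete a state that has no outgoing unmarked arrow.
\item[\Rule{E1E}] Delete a state that contains some $\neg\Dk{A}\vp$ but
  has no outgoing arrow with that mark.
\item[\Rule{E2}] Delete a state that contains an eventuality not
  realized at it.
\end{description}
What remains is the \emph{final tableau} $\mathcal{T}^\theta$.

\begin{definition}
$\mathcal{T}^\theta$ is \emph{open} if one of its states contains
$\theta$. The procedure accepts $\theta$ exactly in this case.
\end{definition}

The following examples show why the corrections are needed. They are not
used in the proofs.

\begin{example}\label{ex:one}
Let $\eta=p\U q$ and $\theta=\neg\bigl(p\U\neg(p\wedge\X\eta)\bigr)$.
Then $\theta$ is true on a run where $p$ and $q$ always hold. Every
state containing $\theta$ contains $p$, $\X\eta$ and $\X\theta$, so it
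already includes the second alternative of $\eta$. If only minimal
expansions are admitted, as in~\cite{GS09}, no state contains $q$. Thus
$\eta$ is never realized, and $\theta$ is rejected.
\end{example}

\begin{example}\label{ex:two}
Let $\Sigma=\{a,b\}$ and
$\theta=\neg p\wedge\neg\Dk{a}\neg\Ck{\Sigma}p$. This formula is
unsatisfiable, since $\RD{a}$ is symmetric. In~\cite{GS09}, the first
state is $\{\theta,\neg p,\neg\Dk{a}\neg\Ck{\Sigma}p,\X\top\}$, which
does not decide $\Dk{a}(p\wedge\Ck{\Sigma}p)$. Its epistemic prestate
$\{\neg\neg\Ck{\Sigma}p,\neg\Dk{a}\neg\Ck{\Sigma}p\}$ expands without
contradiction to a state that is its own epistemic successor. No state
contains an eventuality, nothing is deleted, and $\theta$ is accepted.
\end{example}

\section{Soundness, completeness, and complexity}

\begin{theorem}[Soundness]\label{thm:sound}
If $\theta$ is satisfiable in a TEM, then $\mathcal{T}^\theta$ is open.
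\end{theorem}

\begin{proof}
Fix such a TEM. Say that a state $\D$ \emph{fits} a point $x$ if $\D$ is
true at $x$ and, for each of its members that has alternatives, $\D$
includes the first alternative true at $x$. If a prestate $\G$ is true
at $x$, then some member of $\sts(\G)$ fits $x$: at each choice in the
expansion, take the first option true at $x$. In particular, some state
containing $\theta$ fits a point. Moreover, if $\D$ fits $x=(r,n)$, then
in $\mathcal{T}^\theta_0$:
\begin{enumerate}
\item[(a)] an unmarked arrow leads from $\D$ to a state that fits
  $(r,n+1)$;
\item[(b)] if $\neg\Dk{A}\vp\in\D$, $x\RD{A}y$ and $y\nVdash\vp$, then
  an arrow marked $\neg\Dk{A}\vp$ leads from $\D$ to a state that fits
  $y$.
\end{enumerate}
Indeed, the relevant prestates are true at $(r,n+1)$ and at $y$. For (b)
this is because each $\Dk{B}\psi$ with $B\subseteq A$ has the same truth
value at $x$ and at $y$.

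Let $F$ be the set of states that fit some point. We show that no rule
deletes a member of $F$ while all of $F$ is present, so that $F$
survives. Let $\D$ fit $x=(r,n)$. By (a) and (b), neither \Rule{E1T} nor
\Rule{E1E} applies to $\D$. It remains to realize its eventualities
within $F$.

Let $\vp\U\psi\in\D$. Use (a) to follow $r$ up to the first $j\ge n$
with $(r,j)\Vdash\psi$. The states before the last do not contain
$\psi$. So, by~\eqref{eq:persist}, they contain $\vp$, and the last
contains $\vp\U\psi$. Since the last state fits $(r,j)$, it contains
$\psi$.

Let $\neg\Ck{A}\vp\in\D$. There is a path
$x\RD{a_1}x_1\RD{a_2}\cdots\RD{a_m}x_m$ with $m\ge1$, all $a_i\in A$,
and $x_m\nVdash\vp$. We use induction on $m$. The state $\D$ contains
$\neg\Dk{a_1}(\vp\wedge\Ck{A}\vp)$, and $\Ck{A}\vp$ is false at $x_1$.
By (b), an arrow with this mark leads to a state $\D'$ that fits $x_1$
and contains $\neg(\vp\wedge\Ck{A}\vp)$. If $x_1\nVdash\vp$, then
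$\neg\vp\in\D'$ and we are done. Otherwise $m>1$ and
$\neg\Ck{A}\vp\in\D'$, so the induction hypothesis applies to $\D'$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\mathcal{T}^\theta$ is open, then $\theta$ is satisfiable in a
synchronous TEM.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:model}, it suffices to show that the states of
$\mathcal{T}^\theta$ form a Hintikka family. An unmarked arrow from $\D$
to $\D'$ gives $\D\rhd\D'$. An arrow marked $\neg\Dk{A}\vp$ gives
$\neg\vp\in\D'$, and we claim that it gives $\D\sim_A\D'$, hence also
$\D\sim_a\D'$ for $a\in A$. Conditions H1--H4 then hold because no
elimination rule applies.

To prove the claim, note that no step of an expansion enlarges $\cuts$:
it creates no new $\mathbf{C}$-subformula, and any new
$\mathbf{D}$-subformula was already in $\cuts$. Thus each state $\D$
contains $\delta$ or $\neg\delta$ for every $\delta\in\cuts(\D)$. Let
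$\G$ be the prestate from which the arrow arose, and let
$\delta=\Dk{B}\psi$ with $B\subseteq A$. If $\delta\in\D$, then
$\delta\in\G\subseteq\D'$. If $\delta\in\D'$, then
$\delta\in\cuts(\D')=\cuts(\G)\subseteq\cuts(\D)$, so $\D$ contains
$\delta$ or $\neg\delta$. The latter is impossible, since \Rule{DR}
would copy $\neg\delta$ into $\D'$.
\end{proof}

\begin{theorem}\label{thm:main}
For every formula $\theta$ of \Logic, the following are equivalent:
\begin{enumerate}
\item[(i)] $\theta$ is satisfiable in a TEM;
\item[(ii)] the tableau $\mathcal{T}^\theta$ of
  Section~\ref{sec:tableaux} is open;
\item[(iii)] $\theta$ is satisfiable in a synchronous TEM.
\end{enumerate}
The procedure runs in time $2^{O(|\theta|)}$, with a constant
independent of $\Sigma$. If $|\Sigma|\ge2$, satisfiability is
EXPTIME-complete.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:sound} and~\ref{thm:complete} give
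(i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is
trivial.

All nodes are subsets of~\eqref{eq:closure}, so there are
$2^{O(|\theta|)}$ of them. An expansion involves $O(|\theta|)$ binary
choices, so the first two phases take time $2^{O(|\theta|)}$. Each
elimination step deletes a state, and finding a step requires only
reachability tests. The last phase therefore takes time polynomial in
the size of $\mathcal{T}^\theta_0$.

Finally, Halpern and Vardi~\cite{HV89} prove that, with at least two
agents, satisfiability over arbitrary systems is EXPTIME-hard already
for the linear-time language with individual knowledge and common
knowledge among all agents.
\end{proof}

\section{Concluding remarks}

The proof also gives a small model. A sharing of a tableau state has at
most one bit for each pair $(a,\Dk{B}\vp)$ with
$\Dk{B}\vp\in\cuts(\{\theta\})$ and $a\in B$, and there are at most
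$|\theta|$ such pairs. Hence every satisfiable $\theta$ has a
synchronous model with $2^{O(|\theta|)}$ global states, though possibly
infinitely many runs, in which the atoms and the views depend only on
the global state.

The construction relies on the absence of interaction between knowledge
and time, since shares are chosen afresh at each step and runs may be
delayed freely. It does not apply as it stands to agents who do not
forget or do not learn.

\end{document}
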